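# Online Control against Every Steady State of a Nonlinear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online control of a known system under adversarial Lipschitz costs that need not be convex. Recent work measures regret against the best equilibrium of a linear system. We instead compete with *every* steady state that any controller can produce, including limit cycles and chaotic regimes, and we allow arbitrary deterministic dynamics with hard constraints. Our only structural assumption is that each feasible output trajectory can be tracked from each state with total error at most $D$. For costs that depend on a $p$-dimensional output, we give an algorithm with regret $\tilde{\mathcal O}(D\sqrt{pT})$, regardless of the size of the state space. A lower bound shows that the dependence on $D$, $p$ and $T$ is optimal up to logarithms. The algorithm regularizes trajectory segments of all dyadic lengths and refreshes each regularizer on its own time scale. We also determine the minimax rate for nonlinear systems with random disturbances. Its exponent is $\max\{\frac12,\frac{2p}{3p+2}\}$, so the $\sqrt T$ rate survives exactly when $p\le2$.

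## I. Introduction

In online control, a learner operates a dynamical system while its costs are revealed one at a time, and is judged against a benchmark chosen in hindsight. The usual benchmark is the best linear feedback law [3]. Hebbar and Langbort [2] proposed the best *steady state* instead, meaning an equilibrium of a linear system under a constant input. Hebbar, Hutchinson, Alizadeh and Langbort [1] asked how far this benchmark can be enlarged. They obtained $\mathcal O(\sqrt T)$ regret against the equilibria of stabilizing affine controllers, noted that their method tolerates non-convex costs, and named dynamic controllers and safety constraints as next steps.

As long as a steady state is a single point, richer controllers add little. Whichever controller maintains an equilibrium, a constant input also has that equilibrium. Richer controllers matter because they can settle into *motion*. Consider the underactuated linear system and cost

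$$x_{t+1}=(u_t,\;x_{t,1}),\qquad u_t\in[0,1],\qquad f(x)=\tfrac12\bigl(1-|x_1-x_2|\bigr).$$

Every equilibrium costs $1/2$ per step, whereas the cycle produced by alternating inputs costs nothing. A learner with no regret against equilibria can therefore lose $T/2$ against a very simple controller. Such gains from non-constant operation are well known in economic control [4].

This leads to the question studied here: *can a learner compete with all steady states of all controllers, and still have regret of order $\sqrt T$?*

We show that it can, and that the system need not be linear.

1. For every deterministic system with recovery cost $D$ and a $p$-dimensional output, an explicit algorithm has regret $\mathcal O(D\sqrt{pT}\log^{3/2}T)$ against all steady states (Theorem 4). The state space may be infinite-dimensional, and the dynamics may be discontinuous.
2. No algorithm improves on this by more than logarithmic factors (Theorem 5).
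3. With random disturbances, the minimax regret becomes $\tilde\Theta(D(T/D)^{\alpha_p})$ for fixed $p$, where $\alpha_p=\max\{\frac12,\frac{2p}{3p+2}\}$ (Theorem 7).

These results concern the achievable regret. Our algorithm solves finite convex programs of exponential size, and we make no claim of computational efficiency.

### A. Other related literature

Regret against stationary distributions has been studied for finite Markov decision processes (MDPs) in which every policy mixes quickly [5]–[7]. Our regret is the analogue of the steady-state regret in [6], and entropy regularization of occupation measures appears in [7]. Chandrasekaran and Tewari [8] remove the mixing assumption for finite communicating MDPs. They compete with the actual trajectories of stationary policies, with bounds polynomial in the number of states. These results cannot be transferred by discretizing the state, because a path through a discretized nonlinear system need not be close to any true trajectory.

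For locally controllable nonlinear systems, Brown, Papadimitriou and Roughgarden [9] compete with the best fixed state under convex costs. Bhatia and Sridharan [10] give general bounds in terms of the complexity of a policy class and a stability term.

Emek et al. [11] and Xu [12] reduce stateful problems to online learning with switching costs. Our recovery assumption is of the kind they use, and we take its name from [12]. That reduction gives regret $\mathcal O(\sqrt{T\log|\Pi|})$ for a finite policy class $\Pi$. Theorem 7 shows that a bounded cost of switching between steady states is not enough to obtain $\sqrt T$ against all of them.

We use the be-the-leader argument and lazy resampling from [13], [14]. Resampling on dyadic time scales appears in bandits with movement costs [15]. The upper bound in Theorem 7 builds on the information-theoretic analysis of posterior sampling [16], [17]. To our knowledge, the multi-rate regularization in (3) is new.

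### B. Paper Roadmap

Section II defines the benchmark and the assumptions. Section III describes the algorithm, and Section IV gives its regret bound and the matching lower bound. Section V treats random disturbances. Complete proofs, and the application to linear systems with adversarial disturbances, are in the Appendix.

## II. Problem Setup

The learner controls a known system

$$x_{t+1}=F(x_t,u_t),\qquad y_t=h(x_t,u_t),\qquad u_t\in\mathcal U(x_t).\tag{1}$$

The state is observed and lies in an arbitrary set $\mathcal X$. Each $\mathcal U(x)$ is non-empty, and its inputs keep the state in $\mathcal X$. Hard constraints are encoded in these sets. The output lies in a closed ball $\mathcal Y$ of diameter one for some norm on $\mathbb R^p$, such as $[0,1]^p$ with the maximum norm.

At each time $t=1,\dots,T$, with $T\ge2$, the learner picks $u_t$, incurs $f_t(y_t)$, and then observes the function $f_t$. As in [1], the costs are fixed in advance and the learner may randomize.

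We write $\langle f,\mu\rangle=\int f\,d\mu$. Total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$, and relative entropy by $\mathrm{KL}$.

### A. Notion of Regret

An infinite output sequence is *feasible* if (1) produces it from some state under some admissible inputs. Every tail of a feasible sequence is feasible.

**Definition 1 (Steady states).** A probability measure $\mu$ on $\mathcal Y$ is a *steady state* if it is a weak limit point of $\frac1m\sum_{s=1}^m\delta_{\bar y_s}$, as $m\to\infty$, for some feasible sequence $\bar y$. The set of steady states is denoted by $\mathcal M$.

The set $\mathcal M$ is non-empty by compactness. An equilibrium gives a point mass, and a limit cycle gives the uniform distribution over its phases. The controller generating $\bar y$ is unrestricted: it may be nonlinear, dynamic or time-varying, and it need not be stabilizing. We define

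$$\mathcal R_{\mathcal M}(T)\triangleq\sum_{t=1}^Tf_t(y_t)-\inf_{\mu\in\mathcal M}\sum_{t=1}^T\langle f_t,\mu\rangle.\tag{2}$$

For equilibria, this is the comparison made in [1], [2]. For a limit cycle, the benchmark is the expected cost of running it with a random phase. Some such averaging is needed: when $y_t=u_t$, a controller whose timing is chosen in hindsight can minimize each $f_t$ separately.

*Remark 1.* For $x_{t+1}=Ax_t+Bu_t$, average the relation $x_{t+1}-Ax_t\in\operatorname{range}B$ along a bounded trajectory. Any limiting mean $z$ then satisfies $(I-A)z\in\operatorname{range}B$, so it is an equilibrium under a constant input. In particular, the affine benchmark of [1] exceeds that of [2] only by relaxing the input bound. By Jensen's inequality, moving steady states give no further advantage for convex costs. Definition 1 matters when the costs or constraints are non-convex, or the dynamics are nonlinear.

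### B. Assumptions

**Assumption 2 (Costs).** Each $f_t:\mathcal Y\to[0,1]$ is $1$-Lipschitz.

**Assumption 3 (Recovery cost).** There is a known $D\ge1$ with the following property. For every state $x$ and every feasible sequence $\bar y$, some admissible input sequence started at $x$ gives

$$\sum_{t\ge1}\|y_t-\bar y_t\|\le D.$$

Assumption 3 holds if any state can be steered to any other in exactly $D$ steps. It also holds, with $D=\kappa/\gamma$, if every feasible sequence can be tracked with error at most $\kappa(1-\gamma)^{t-1}$. Some condition of this kind is necessary, since an irreversible initial choice between two distinct equilibria forces linear regret.

## III. Online Control Algorithm

Batching, as used in [1], meets a difficulty here. A batch of length $n$ pays for one restart and delays learning by $n$ steps. This leads to a bound of order $T/n+\sqrt{nT}$, which is at best $T^{2/3}$. Our algorithm instead keeps a long plan of future outputs and repairs pieces of it at every time scale.

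**Words.** Let $\mathcal A$ be a maximal $T^{-1/2}$-separated subset of $\mathcal Y$. A volume comparison gives

$$\ln|\mathcal A|\le\Lambda\triangleq p\ln(1+\sqrt T).$$

Round each $y\in\mathcal Y$ to a nearest *letter* $[y]\in\mathcal A$, so that $\|y-[y]\|\le T^{-1/2}$. A word is *feasible* if it equals $([\bar y_1],\dots,[\bar y_\ell])$ for a feasible sequence $\bar y$. For each feasible word, fix one such sequence and call it the *witness*. Contiguous subwords of feasible words are feasible.

**Decision set.** Put $J=\lceil\frac12\log_2T\rceil$ and $n=2^J$. Let $\mathcal P$ be the polytope of distributions on feasible words of length $n$ under which the first $n-1$ letters and the last $n-1$ letters have the same law.

Under $P\in\mathcal P$, all windows of $2^j$ consecutive letters have a common law, denoted by $P^j$. Thus $P^0$ is the law of one letter and $P^J=P$. Let $\mathcal V_j$ be the union of the supports of $P^j$ over $P\in\mathcal P$. Inner products at level $j$ are sums over $\mathcal V_j$, with $0\ln0=0$.

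**Update.** For $t\ge0$, let $k(t)$ be the largest $j\le J$ such that $2^j$ divides $t$, and let $t_j=2^j\lfloor t/2^j\rfloor$. After observing $f_1,\dots,f_t$, choose

$$P_t\in\operatorname*{arg\,min}_{P\in\mathcal P}\;\sum_{s=1}^t\langle f_s,P^0\rangle+\sum_{j=0}^{k(t)}\frac{\lambda}{2^j}\langle\ln P^j,P^j\rangle+\sum_{j=k(t)+1}^{J}\frac{\lambda}{2^j}\langle\ln P^j_{t_j},P^j\rangle.\tag{3}$$

The negative entropy of windows of length $2^j$ enters only once every $2^j$ steps. At other times it is replaced by its tangent at the last refresh. As a result, the analysis controls the divergence between iterates $2^j$ steps apart, which determines how often a window of that length needs repair.

> **Algorithm 1: Multi-rate planning and repair**
>
> **Require:** $T$, $\lambda$. For $t=0,\dots,T-1$:
>
> 1. Compute $P_t$ from (3). Set $k=k(t)$ and $I_t=\{t+1,\dots,t+2^k\}$.
> 2. If $k=J$, draw a word from $P_t$ and write it on positions $I_t$ of the plan.
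> 3. If $k<J$, let $\omega$ be the word now on $I_t$. Keep it with probability $\min\{1,P_t^k(\omega)/P^k_{t-2^k}(\omega)\}$. Otherwise overwrite it with a word drawn in proportion to $(P^k_t-P^k_{t-2^k})_+$.
> 4. The *owner* of a position is the latest write covering it. If $t=0$, or positions $t$ and $t+1$ have different owners, take the witness of the word written by the owner of $t+1$. Start the inputs of Assumption 3 that track, from $x_{t+1}$, the tail of this witness aligned with position $t+1$.
> 5. Apply the next input of the current tracking sequence and observe $f_{t+1}$.

All inputs are admissible, so the constraints hold on every sample path.

## IV. Regret Results

**Theorem 4.** *Under Assumptions 2 and 3, Algorithm 1 with $\lambda=D\sqrt{T/\Lambda}$ guarantees*

$$\mathbb E[\mathcal R_{\mathcal M}(T)]\le3D(J+1)\sqrt{T\Lambda}+4D\sqrt T=\mathcal O\bigl(D\sqrt{pT}\log^{3/2}T\bigr).$$

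*Proof (Sketch).* The letter used at time $t+1$ has law $P_t^0$. A window of length $2^j$ is repaired with probability $\delta=\mathrm{TV}(P_t^j,P^j_{t-2^j})$. A repair costs at most $2D$, since the system must enter the new word and later return to the surrounding plan.

The update (3) contributes a negative term of size at least $2\lambda2^{-j}\delta^2$ to the regret. The net charge is therefore $\mathcal O(D^22^j/\lambda)$, and it arises $T/2^j$ times. Each regularizer has range at most $\lambda\Lambda$. Hence every level costs $\mathcal O(D^2T/\lambda+\lambda\Lambda)$. Appendix C gives the details. ∎

The rate known for equilibria of linear systems thus extends, up to logarithms, to all steady states of nonlinear systems. The dynamics enter the bound only through $D$.

For prediction with experts, a switching cost $D$ multiplies the regret by only $\sqrt D$ [13], [14]. Here the full factor $D$ is necessary.

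**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For all integers $D\ge8$ and $p\ge4\log_2D$, there is a finite-state system with $\mathcal Y=[0,1]^p$ that satisfies Assumption 3 and on which, for every $T\ge pD^4$, every learner suffers*

$$\mathbb E[\mathcal R_{\mathcal M}(T)]\ge c_0D\sqrt{pT/\ln D}$$

*for some costs satisfying Assumption 2.*

The proof is in Appendix D. It uses a family of cycles whose correlation with each individual cost is small, although one of them correlates well with the cumulative cost.

## V. Random Disturbances

For linear systems, disturbances can be absorbed into the costs (Appendix A). For nonlinear systems they change the answer.

Let $x_{t+1}=F(x_t,u_t,w_t)$, where the $w_t$ are i.i.d. with a known law, and all maps and controllers are measurable. Take $\mathcal Y=[0,1]^p$ with the maximum norm. Let $W(\mu,\nu)$ be the Wasserstein distance, that is, the supremum of $\langle f,\mu-\nu\rangle$ over $1$-Lipschitz $f$.

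**Definition 6 (Attainable steady states).** The set $\mathcal M_D$ consists of the distributions $\mu$ for which some causal controller ensures, from every initial state,

$$\sum_{t\ge1}W(\operatorname{law}(y_t),\mu)\le D.$$

We assume $\mathcal M_D\neq\emptyset$ and use it in place of $\mathcal M$ in (2). Let $V(T,D,p)$ be the supremum, over all such systems, of the minimax expected regret under Assumption 2.

**Theorem 7.** *Let $\alpha_p=\max\{\frac12,\frac{2p}{3p+2}\}$. There are absolute constants $c_1,C_1>0$ such that, for all integers $p\ge1$, $D\ge8$ and $T\ge C_1D$,*

$$\frac{c_1}{\sqrt{\ln T}}\,D\Bigl(\frac TD\Bigr)^{\alpha_p}\le V(T,D,p)\le C_1\sqrt p\,(\ln T)^{3/2}D\Bigl(\frac TD\Bigr)^{\alpha_p}.$$

The exponent is $1/2$ for $p\le2$, equals $6/11$ for $p=3$, and tends to $2/3$. The proof is in Appendix E.

The gap between Theorems 4 and 7 comes from Step 3 of Algorithm 1. That step inspects the outputs that are *about to occur* before deciding whether to repair them. Noise removes this information.

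## VI. Conclusion

For deterministic systems with bounded recovery cost, the steady-state benchmark can be enlarged to every long-run output distribution, with minimax regret $\tilde\Theta(D\sqrt{pT})$. With random disturbances, the same dependence on $T$ is achievable in general only for outputs of dimension at most two.

The main remaining question is computational. We do not know whether the rate of Theorem 4 can be reached with polynomially many calls to an offline trajectory optimizer.

## Appendix

### A. Linear systems with adversarial disturbances

We use the superposition argument of [1]. Let $x_{t+1}=Ax_t+Bu_t+w_t$ in $\mathbb R^N$, with disturbances fixed in advance. Suppose $A_0=A-BK_0$ satisfies $\|A_0^t\|\le\kappa(1-\gamma)^t$ for all $t\ge0$. Apply $u_t=-K_0x_t+v_t$ with $\|v_t\|\le U$. Then $x_t=\bar x_t+x^d_t$, where

$$\bar x_{t+1}=A_0\bar x_t+Bv_t,\quad\bar x_1=0,\qquad x^d_{t+1}=A_0x^d_t+w_t,\quad x^d_1=x_1.$$

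Let $\mathcal X$ be the set of nominal states $\bar x$ reachable from $0$, and let $\mathcal M$ be the set of steady states of $\bar x$. These are supported in the ball of radius $R=\kappa\|B\|U/\gamma$.

**Corollary 8.** *If each $f_t(\cdot+x_t^d)$ is $G$-Lipschitz on this ball, a learner achieves*

$$\mathbb E\sum_tf_t(x_t)-\inf_{\mu\in\mathcal M}\sum_t\int f_t(z+x^d_t)\,\mu(dz)=\mathcal O\Bigl(GR\frac\kappa\gamma\sqrt{NT}\log^{3/2}T\Bigr).$$

*Proof.* Take $y=\bar x/(2R)$. Replaying the inputs $v$ of a feasible sequence verifies Assumption 3 with $D=\kappa/\gamma$. The translated costs do not depend on the learner, and are known after each round. Subtract their minima, divide by $2RG$, and apply Theorem 4. ∎

The benchmark set of [1] is bounded, and each of its points $z$ satisfies $(I-A_0)z\in\operatorname{range}B$. For sufficiently large $U$, a constant admissible $v$ drives $\bar x$ to any such $z$. Hence $\mathcal M$ contains that entire benchmark.

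### B. Some Helpful Lemmas

**Lemma 9 (Comparator).** *For each $\mu\in\mathcal M$ there is $P\in\mathcal P$ with $\langle f,P^0\rangle\le\langle f,\mu\rangle+T^{-1/2}$ for every $1$-Lipschitz $f$.*

*Proof.* Let the empirical measures of $\bar y$ converge to $\mu$ along a subsequence of values $m$. Consider the empirical distribution of the feasible words $([\bar y_s],\dots,[\bar y_{s+n-1}])$, $1\le s\le m$. The laws of its first and last $n-1$ letters differ by at most $1/m$ in total variation. A further subsequence therefore converges to some $P\in\mathcal P$. Average $f([\bar y_s])\le f(\bar y_s)+T^{-1/2}$ and pass to the limit. ∎

**Lemma 10 (Multi-rate inequality).** *The update (3) is well defined, and for every $P\in\mathcal P$,*

$$\sum_{t=1}^T\langle f_t,P_t^0-P^0\rangle+\sum_{t=1}^T\sum_{j=0}^{k(t)}\frac\lambda{2^j}\mathrm{KL}\bigl(P^j_t\,\|\,P^j_{t-2^j}\bigr)\le\lambda(J+1)\Lambda.$$

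*Proof.* We first show by induction on $t$ that $P^j_t>0$ on $\mathcal V_j$ whenever $j\le k(t)$.

For $j>k(t)$ we have $t_j<t$ and $k(t_j)\ge j$. The coefficients $\ln P^j_{t_j}$ are thus finite, and the continuous objective in (3) has a minimizer. Suppose that $P_t^j(\omega)=0$ for some $j\le k(t)$ and $\omega\in\mathcal V_j$. Choose $Q\in\mathcal P$ with $Q^j(\omega)>0$ and move to $(1-\varepsilon)P_t+\varepsilon Q$. The entropy term of $\omega$ changes by $a\varepsilon\ln\varepsilon+\mathcal O(\varepsilon)$ with $a>0$. By convexity, all other terms increase by at most $\mathcal O(\varepsilon)$. For small $\varepsilon$ this contradicts optimality.

The objective is therefore differentiable at $P_t$ along $\mathcal P$. By first-order optimality, $P_t$ minimizes over $\mathcal P$ the linear function

$$L_t(P)\triangleq\sum_{s=1}^t\langle f_s,P^0\rangle+\sum_{j=0}^J\frac\lambda{2^j}\langle\ln P^j_{t_j},P^j\rangle.$$

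For $t\ge1$, we have $(t-1)_j=t-2^j$ if $j\le k(t)$, and $(t-1)_j=t_j$ otherwise. Since $P_{t-1}$ minimizes $L_{t-1}$,

$$\begin{aligned}L_t(P_t)-L_{t-1}(P_{t-1})&\ge L_t(P_t)-L_{t-1}(P_t)\\&=\langle f_t,P^0_t\rangle+\sum_{j=0}^{k(t)}\frac\lambda{2^j}\mathrm{KL}\bigl(P^j_t\,\|\,P^j_{t-2^j}\bigr).\end{aligned}$$

Sum over $t$. Logarithms of probabilities are non-positive, so $L_T(P_T)\le L_T(P)\le\sum_t\langle f_t,P^0\rangle$. The entropy of $P_0^j$ is at most $2^j\Lambda$, so $-L_0(P_0)\le\lambda(J+1)\Lambda$. ∎

For $t\ge1$ and $j\le k(t)$, write $\delta_{j,t}=\mathrm{TV}(P^j_t,P^j_{t-2^j})$. The iterates depend only on the costs, so these numbers are deterministic.

**Lemma 11 (Law of the plan).** *After iteration $t$, the word on $I_t$ has law $P_t^{k(t)}$. If $k(t)<J$, that iteration writes with probability $\delta_{k(t),t}$.*

*Proof.* We use induction on $t$. The case $k(t)=J$ is immediate. Otherwise, put $k=k(t)$ and $s=t-2^k$. Then $k(s)>k$ and $I_t\subset I_s$. Since all windows of a given length have the same law under $P_s$, the word on $I_t$ has law $P^k_s$ after iteration $s$.

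For $s<r<t$, both $r$ and $t$ are multiples of $2^{k(r)}$, so $I_r$ ends at or before $t$. The word on $I_t$ is thus unchanged until iteration $t$.

Step 3 keeps mass $\min\{P_s^k,P_t^k\}$. It redistributes the remaining mass $\delta_{k,t}$ as $(P_t^k-P_s^k)_+$. These two measures sum to $P_t^k$. ∎

The last lemma is a standard information bound, in the style of [16].

**Lemma 12.** *Let $Y$ take at most $e^\Gamma$ values, and let $\pi_i$ be its conditional law given $\mathcal G_i$, where $\mathcal G_0\subset\dots\subset\mathcal G_m$. Then*

$$\sum_{i=1}^m\mathbb E\,\mathrm{TV}(\pi_i,\pi_{i-1})\le\sqrt{m\Gamma/2}.$$

*Proof.* The quantities $\mathbb E\,\mathrm{KL}(\pi_i\|\pi_{i-1})$ are successive decreases in conditional entropy, so they sum to at most $\Gamma$. Apply Pinsker's inequality $\mathrm{KL}\ge2\mathrm{TV}^2$ and Cauchy–Schwarz. ∎

### C. Proof of Theorem 4

Call a maximal interval of $\{1,\dots,T\}$ with a common final owner a *run*. The writes in Step 2 create $\lceil T/n\rceil\le2\sqrt T$ runs, and each write in Step 3 adds at most two. By Lemma 11, the expected number of runs is at most

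$$2\sqrt T+2\sum_{t=1}^T\sum_{j\le k(t)}\delta_{j,t}.$$

The owner of position $t$ is final after iteration $t-1$. During each run, the learner therefore follows a single tracking sequence, and its total distance from the witness is at most $D$. Each witness entry is within $T^{-1/2}$ of its letter. By Lemma 11, the letter used at time $t$ has law $P^0_{t-1}$. Assumption 2 now gives

$$\mathbb E\sum_tf_t(y_t)\le\sum_t\langle f_t,P^0_{t-1}\rangle+\sqrt T+2D\sqrt T+2D\sum_t\sum_{j\le k(t)}\delta_{j,t}.$$

Moreover, $\langle f_t,P^0_{t-1}\rangle\le\langle f_t,P^0_t\rangle+\delta_{0,t}$. Fix $\mu\in\mathcal M$ and take $P$ from Lemma 9. Using Lemma 10, Pinsker's inequality and $D\ge1$, we obtain

$$\mathbb E\sum_tf_t(y_t)-\sum_t\langle f_t,\mu\rangle\le4D\sqrt T+\lambda(J+1)\Lambda+\sum_{j=0}^J\sum_{\substack{1\le t\le T\\2^j\mid t}}\Bigl(3D\delta_{j,t}-\frac{2\lambda}{2^j}\delta_{j,t}^2\Bigr).$$

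Each summand is at most $9D^22^j/(8\lambda)$, and level $j$ has at most $T/2^j$ summands. The right-hand side is therefore at most

$$4D\sqrt T+(J+1)\Bigl(\lambda\Lambda+\frac{9D^2T}{8\lambda}\Bigr).$$

Substitute $\lambda=D\sqrt{T/\Lambda}$ and take the supremum over $\mu$. ∎

### D. Proof of Theorem 5

We use random costs that are constant on blocks, as in lower bounds for switching costs [14]. A bound on the average regret then holds for some fixed cost sequence. We specify costs on finitely many outputs only. A $1$-Lipschitz function with values in $[0,1]$ extends to $\mathcal Y$ with the same properties.

**Flat vectors.** Let $d$ be a power of two, and let $H\in\{\pm1\}^{d\times d}$ be a Hadamard matrix, so $HH^\top=dI$. Put $c=(8\ln(2d))^{-1/2}$. Call $s\in\{\pm1\}^d$ *flat* if $z=cH^\top s/\sqrt d$ satisfies

$$\Bigl|\sum_{r\in I}H_{jr}z_r\Bigr|\le\sqrt{|I|}\quad\text{for every row }j\text{ and every cyclic interval }I\subseteq[d].\tag{4}$$

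The sum in (4) is a linear form in $s$ whose coefficient vector has Euclidean norm $c\sqrt{|I|}$. By Hoeffding's inequality, a uniform $s$ fails to be flat with probability at most $d^3\cdot2(2d)^{-4}<1/2$.

Set $z(s)=cH^\top s/\sqrt d$ for flat $s$, and $z(s)=0$ otherwise. Singleton intervals in (4) show that $z(s)\in[-1,1]^d$. Also,

$$Hz(s)=c\sqrt d\,s\quad\text{for flat }s.\tag{5}$$

**The system.** Let $d$ be the largest power of two with $6\sqrt d\le D-1$. Then $2d\le D^2$, so $m\triangleq p-1-\log_2d\ge p/2$.

A *working state* consists of a mode $(z^1,\dots,z^m)$, with each $z^i$ of the form $z(s)$, and a phase $r\in[d]$. Its output lists a zero, the binary digits of $r-1$, and the $m$ numbers $(1+z^i_r)/2$. There is also a chain of $D-1$ *waiting states*, with output $(1,\dots,1)$.

In a working state, the learner either continues, which advances $r$ cyclically, or moves to the first waiting state. The system then passes down the chain. From the last waiting state, the learner may move to any state, including that same one. Any state can thus be reached from any other in exactly $D$ steps, and Assumption 3 holds. The initial state is a working state.

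**The costs.** Let $q$ be the largest odd integer not exceeding $T/(md^2)$, so $q\ge T/(3md^2)$. Form $qmd$ consecutive blocks of length $d$, and give each label $(i,j)\in[m]\times[d]$ to $q$ of them. Later costs are zero.

Each block has an independent uniform sign $\sigma$. Its cost is $f=(1-g)/2$, where the *gain* $g$ equals $\sigma H_{jr}z^i_r$ in working states and $-1$ in waiting states. This cost is $1$-Lipschitz. Indeed, outputs with different binary coordinates are at distance one, and otherwise the cost difference equals a coordinate difference.

**The learner's gain.** Put $\Delta=\sqrt d\le(D-1)/6$. By (4), an uninterrupted working stretch inside a block has total gain at most $\Delta$ in absolute value.

For each block, let $X$ be the gain that continuing throughout the block would yield. Set $X=0$ if the block begins in a waiting state. The first state of a block is independent of its sign, so $\mathbb EX=0$.

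Call a maximal interval of waiting rounds a *spell*. If a block consists only of working rounds, or only of waiting rounds, its gain from working rounds equals $X$. Any other block meets $e\ge1$ spells and has at most $e+1$ working stretches. Its gain from working rounds is then at most $(e+1)\Delta\le X+3e\Delta$.

A spell meets at most two blocks of this last kind, so it accounts for at most $6\Delta$ of extra gain. Every spell, except possibly the last, contains at least $D-1\ge6\Delta$ rounds with gain $-1$. Consequently,

$$\mathbb E[\text{learner's total gain}]\le6\Delta.\tag{6}$$

**The comparator's gain.** Let $Z_{ij}$ be the sum of the signs of the blocks labelled $(i,j)$, and let $s^i_j=\operatorname{sign}Z_{ij}$. The vectors $s^i$ are uniform and independent of the magnitudes $|Z_{ij}|$. Since $\mathbb EZ_{ij}^2=q$ and $\mathbb EZ_{ij}^4\le3q^2$, Hölder's inequality gives $\mathbb E|Z_{ij}|\ge\sqrt{q/3}$.

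The uniform distribution on the cycle with mode $(z(s^1),\dots,z(s^m))$ is a steady state. By (5), its expected total gain is

$$c\sqrt d\;\mathbb E\sum_{i=1}^m\mathbf 1\{s^i\text{ flat}\}\sum_{j=1}^d|Z_{ij}|\ \ge\ c\sqrt d\,\frac{md}2\sqrt{\frac q3}\ \ge\ \frac c6\sqrt{dmT}.\tag{7}$$

The hypotheses give $c\ge1/(4\sqrt{\ln D})$ and $\sqrt{mT}\ge8D^2$, and hence $c\sqrt{mT}\ge72$. So the bound in (6) is at most half the bound in (7), and the expected regret is at least $c\sqrt{dmT}/24$. The theorem follows from $\sqrt d\ge(D-1)/(6\sqrt2)$ and $m\ge p/2$. ∎

### E. Proof of Theorem 7

**Lower bound.** We modify Appendix D, now with $m=1$ and a power of two $d$ chosen below. Put $a=\frac12(2d)^{-1/p}$. A grid in $[0,\frac12]^p$ contains $2d$ points $y(r,\xi)$, indexed by $r\in[d]$ and $\xi\in\{\pm1\}$, at mutual distance at least $a$.

Keep the waiting chain and the modes $z=z(s)$. Whenever the system enters or continues in mode $z$, the disturbance draws $r$ uniformly and then draws $\xi$ with mean $z_r$. The output is $y(r,\xi)$. Every mode can be reached in $D$ steps, so its output distribution belongs to $\mathcal M_D$.

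Use $qd$ blocks of length $b=\lfloor(D-1)\sqrt d/(12a)\rfloor\ge1$, where $q$ is odd and each label $j\in[d]$ occurs $q$ times. Take $f=(1-g)/4$, with $g=2a\sigma H_{jr}\xi$ in working states and $g=-1$ in waiting states. Costs at working outputs differ by at most $a$. All costs lie in $[0,\frac12]$, and the waiting output is at distance at least $\frac12$ from the others. Thus $f$ is $1$-Lipschitz.

The mode is selected before $(r,\xi)$ is drawn. We may therefore replace each working gain by its conditional mean $2a\sigma(Hz)_j/d$. By (5), the gain of a stretch inside a block is then bounded in absolute value by

$$\Delta=\frac{2acb}{\sqrt d},\qquad\text{where}\quad\frac{c(D-1)}{12}\le\Delta\le\frac{D-1}6.$$

The proof of (6) applies unchanged. The argument for (7) gives the comparator an expected gain of at least $\Delta d\sqrt{q/12}$. The expected regret is therefore at least

$$\frac\Delta4\Bigl(d\sqrt{q/12}-6\Bigr).$$

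For $p\ge2$, take $q=1$ and let $d$ be the largest power of two not exceeding $(T/D)^{2p/(3p+2)}$. For $p=1$, take $d=1$ and let $q$ be the largest odd integer not exceeding $T/D$. Since $b\le Dd^{1/2+1/p}$, the blocks fit within $T$ rounds. The claimed bound follows once $T/D$ exceeds an absolute constant.

**Upper bound: reduction to a finite game.** Divide the cube into $S=2^{p\lceil\log_2T\rceil}$ equal dyadic cells. For each $\mu\in\mathcal M_D$, move its mass to the cell centers and round the masses to multiples of $1/(ST)$, keeping their sum equal to one. This changes $\mu$ by at most $2/T$ in $W$.

Let $\Theta$ be the finite set of resulting measures. Attach to each the controller of one $\mu$ that produced it. Also replace each cost by a nearest element of a finite $1/T$-net, in the uniform norm, of the functions allowed by Assumption 2.

The learner chooses $\theta_t\in\Theta$ using only past costs and private randomness. It starts the attached controller at time $1$ and whenever its choice changes. By Definition 6, its expected regret is at most

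$$\mathbb E\Bigl[\sum_t\langle f_t,\theta_t-\theta^*\rangle+D\,\#\{t:\theta_{t+1}\ne\theta_t\}\Bigr]+D+\mathcal O(1),\tag{8}$$

where $\theta^*$ minimizes $\sum_t\langle f_t,\theta\rangle$ over $\Theta$. The bracket defines a finite zero-sum game. By von Neumann's minimax theorem, it suffices to bound its expectation when the cost sequence is drawn from an arbitrary known prior. Let $\mathcal F_s=\sigma(f_1,\dots,f_{\min\{s,T\}})$.

**The strategy.** We now use new time scales. Put $\rho=(T/D)^{2/(3p+2)}$ and $K=\lfloor\log_2\rho\rfloor$. Set $b_0=1$. For $1\le j\le K+1$, let $b_j$ be the least power of two that is at least $D\min\{2^j,\rho\}^{1+p/2}$. Then $b_{j-1}$ divides $b_j$. Redefine $t_j=b_j\lfloor t/b_j\rfloor$, so $t=t_0\ge t_1\ge\dots\ge t_{K+1}$.

For $0\le j\le K$, let $C_j$ be the histogram of $\theta^*$ on dyadic cells of side $2^{-j}$. It takes at most $\exp(2^{jp}\Gamma)$ values, where $\Gamma=\ln(ST+1)=\mathcal O(p\ln T)$. Set $C_{K+1}=\theta^*$. Each $C_j$ determines $C_{j-1}$, and $C_0$ is constant.

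Define a distribution $Q_t$ on $\Theta$ by sampling successively, for $j=1,\dots,K+1$, from the kernels

$$\Pr(C_j\in\cdot\mid C_{j-1},\mathcal F_{t_j}).$$

These are well defined, because a value with positive posterior probability at a later time also had positive probability earlier. Play $\theta_{t+1}\sim Q_t$, coupled with $\theta_t$ as in Step 3 of Algorithm 1. Given the costs, the switching probability is $\mathrm{TV}(Q_t,Q_{t-1})$.

**Bounding the switches.** Couple the kernels one level at a time. This bounds $\mathrm{TV}(Q_t,Q_{t-1})$ by the sum over $j$ of the distances between the level-$j$ kernels, averaged over the level-$(j-1)$ value under $Q_t$.

The level-$j$ kernel changes only when $b_j$ divides $t$. At such times all coarser kernels use $\mathcal F_t$, so the level-$(j-1)$ value has its true posterior law. For $j\le K$, apply Lemma 12 with $Y=C_j$ and $\mathcal G_i=\sigma(C_{j-1})\vee\mathcal F_{ib_j}$. At level $K+1$, bound each distance by one. We obtain

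$$\mathbb E\,\#\{\text{switches}\}\le\frac T{b_{K+1}}+\sum_{j=1}^K\sqrt{T2^{jp}\Gamma/b_j}.\tag{9}$$

**Bounding the costs.** Let $m_{j,s}=\mathbb E[\theta^*\mid C_j,\mathcal F_s]$. For fixed $t$, define

$$\nu_{K+1}=\theta^*,\qquad\nu_{j-1}=\mathbb E[\nu_j\mid C_{j-1},\mathcal F_{t_j}].$$

Each $\nu_j$ is a function of $C_j$ and the costs up to time $t_j$. This recursion therefore integrates against the kernels defining $Q_t$, and $\nu_0$ is the mean of $Q_t$. The tower property and Jensen's inequality give

$$\mathbb E\,W(\nu_{j-1},m_{j-1,t_j})\le\mathbb E\,W(\nu_j,m_{j,t_j}).$$

The measures $m_{j-1,t_j}$ and $m_{j-1,t_{j-1}}$ have the same histogram $C_{j-1}$. Moving mass within cells shows that their Wasserstein distance is at most $2^{1-j}$ times their total variation distance. Starting from $\nu_{K+1}=m_{K+1,t_{K+1}}$ and using the triangle inequality, we get

$$\mathbb E\,W(\nu_0,m_{0,t})\le\sum_{j=1}^{K+1}2^{1-j}\,\mathbb E\,\mathrm{TV}(m_{j-1,t_j},m_{j-1,t_{j-1}}).\tag{10}$$

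By Jensen's inequality, replacing $t_{j-1}$ by the later time $t_j+b_j$ can only increase the last expectation. Now let $Y$ be a point drawn from $\theta^*$. It takes at most $S$ values, and $m_{j-1,s}$ is its conditional law given $C_{j-1}$ and $\mathcal F_s$. By Lemma 12, the $j$th expectation in (10), summed over $0\le t<T$, is at most

$$\min\{b_j,T\}\sqrt{\lceil T/b_j\rceil\Gamma/2}\le\sqrt{Tb_j\Gamma}.$$

Finally, $\mathbb E\langle f_{t+1},\theta^*\rangle=\mathbb E\langle f_{t+1},m_{0,t+1}\rangle$, and Lemma 12 gives $\sum_t\mathbb E\,\mathrm{TV}(m_{0,t},m_{0,t+1})\le\sqrt{T\Gamma}$. Hence

$$\mathbb E\sum_t\langle f_t,\theta_t-\theta^*\rangle\le\sqrt{T\Gamma}+\sum_{j=1}^{K+1}2^{1-j}\sqrt{Tb_j\Gamma}.\tag{11}$$

**Putting the bounds together.** Substitute (9) and (11) into (8). Each level $j\le K$ contributes

$$\mathcal O\bigl(\sqrt{DT\Gamma}\;2^{j(p-2)/4}\bigr).$$

Since $2^K>\rho/2$, level $K+1$ contributes

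$$\mathcal O\bigl(\sqrt{DT\Gamma}\,\rho^{(p-2)/4}+T\rho^{-1-p/2}\bigr).$$

Our choice of $\rho$ gives $\sqrt{DT}\,\rho^{(p-2)/4}=T\rho^{-1-p/2}=D(T/D)^{2p/(3p+2)}$. As $1\le2^j\le\rho$ for $j\le K$, every level contributes $\mathcal O(\sqrt\Gamma\,D(T/D)^{\alpha_p})$. There are $\mathcal O(\ln T)$ levels, which proves the upper bound. ∎
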